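# Minimum Fuel with Free Terminal Time in Generic $C^{2,\alpha}$ Potential Wells, for Small $\alpha$

Claude

*Autonomous unpublished manuscript*

**1. Introduction:** We study the least amount of fuel with which a rocket can be taken from one bound state to another when the time of flight is unrestricted. This is the variable terminal time problem of Neustadt's general theory [1]. Neustadt found conditions that a solution must satisfy, but his existence theorem and his theorem on bounded thrust concern a fixed terminal time. Three questions remain for a general field: what the minimum fuel is, whether it is attained, and what a bound on the thrust costs.

For the inverse-square field the minimum depends on the shapes and orientations of both orbits, and has been worked out case by case [2], [3]. We answer all three questions for a generic field, where only the energy turns out to matter. If the two states have energies $h_0,h_1$ and lie in a potential well whose only critical point is a minimum of value $\beta$, the infimum of the characteristic velocity is

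$$\left|\sqrt{2(h_1-\beta)}-\sqrt{2(h_0-\beta)}\right| .$$

An equally explicit formula holds in every well. In particular, a change of orbit within one connected energy surface costs arbitrarily little. The infimum is unchanged by any positive bound on the thrust. For almost every initial state it is attained only when the target can be reached by coasting.

The assumptions are as follows. The field is static or uniformly rotating, space has dimension $n\ge3$, and both states lie in one bounded well. As in the main problem of [1], the field has no singularities and the position is unconstrained. "Generic" means belonging to a residual set of potentials in the $C^{2,\alpha}$ topology, where $0\le\alpha\le\alpha_0$ and $\alpha_0>0$ is a small number depending only on $n$. The case $\alpha=0$ is the smoothness assumed in [1]. Nothing is proved for smoother classes, for harmonic potentials, or for $n=2$, and the time of flight is not estimated.

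The problem is formulated in section 2, and the lower bound is derived in section 3. Sections 4–6 contain the main construction. We make a very long, weakly thrusting trajectory that seldom comes near itself, and replace nearly all of its thrust by a small change of potential. The formula is proved in section 7. We also deduce there that these generic potentials have no Lipschitz first integral in a well except those constant on connected energy levels. Section 8 gives examples, and section 9 treats existence and bounded thrust.

The lower bound is a form of Oberth's principle, and Sweetser [4] obtained a bound of this kind for lunar transfers. What is new is that it is generically exact. Easton [5] and Fathi and Pageault [6] related Lipschitz invariant functions to chains whose jumps have small sum. Generic nonintegrability was studied by Markus and Meyer [7]. When the whole Hamiltonian may be perturbed in the $C^2$ topology, Bessa, Ferreira, Rocha and Varandas [8] proved that most energy surfaces are generically transitive, a stronger property than ours. That work rests on closing and connecting lemmas [9], [10], which need perturbations localized in phase space, and a potential cannot be so localized. Enciso, Peralta-Salas and Romaniega [11] described nonintegrability for a typical potential as wide open, and found chaotic regions for random potentials. For the related geodesic flows there are closing lemmas in the $C^1$ topology [12] and, recently, in the $C^\infty$ topology on surfaces [13]. We know of no general closing lemma for Hamiltonians with three degrees of freedom beyond the $C^2$ topology, and we use none.

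Several devices below are borrowed: recurrence as a source of controllability [14], potentials supported in a thin tube about an arc [15], random perturbations as a means of controlling almost periodic orbits [16], and the familiar use of semicontinuity to obtain generic properties.

**2. Problem formulation:** Let $n\ge3$. The equation of motion is

$$\ddot r=-\nabla V(r)+B\dot r+\dot u,\qquad r\in\mathbb R^n, \tag{2.1}$$

where $B$ is a fixed skew-symmetric matrix and $\dot u$ is the thrust acceleration. For a static field $B=0$. For a uniformly rotating field, viewed in the rotating frame, $B\dot r$ is the Coriolis term and $V$ includes the centrifugal potential.

Fix $V_*\in C^\infty(\mathbb R^n)$ and $0\le\alpha<1$. Let $\|\cdot\|_\alpha$ be the $C^{2,\alpha}$ norm, or the $C^2$ norm if $\alpha=0$. Let $\mathcal V^\alpha$ consist of the potentials $V_*+W$ with $W$ in the closure of $C_c^\infty(\mathbb R^n)$ for this norm. This is a complete metric space in which smooth potentials are dense. Every $C^2$ potential belongs to $\mathcal V^0$ for a suitable $V_*$.

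A *trajectory* is a curve $z(t)=(r(t),v(t))$ on an interval $[0,t_1]$, $t_1>0$, such that $v$ has bounded variation and $r$ is an indefinite integral of $v$. Its control is

$$u(t)=v(t)-v(0)+\int_0^t[\nabla V(r)-Bv]\,ds,$$

and its *fuel* is the total variation $\operatorname{STV}u$. Impulses are thus allowed. As in [1, lemma 6], every such curve is a trajectory in every field; only its fuel depends on $V$.

Let $J_V(z_0,z_1)$ be the infimum of the fuel over all trajectories from $z_0$ to $z_1$, of any duration. Let $J^\mu_V$ be the infimum over those with $u$ absolutely continuous and $|\dot u|\le\mu$. Both satisfy the triangle inequality.

Write $X(z)=(v,-\nabla V+Bv)$, and let $\varphi^t$ be the flow of $X$, or *free motion*. It preserves Lebesgue measure and the energy $H=\frac12|v|^2+V(r)$. A *well* is a bounded component $\Omega$ of a set $\{H<\bar h\}$. A *first integral* is a function invariant under $\varphi^t$.

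For $z=(r,v)\in\Omega$ and $H(z)\le h<\bar h$, let $D(z,h)$ be the component of $\{V\le h\}$ containing $r$. Let $\beta(z,h)$ be the minimum of $V$ on this compact set. If $h$ is not a critical value of $V$ there, we call

$$\Sigma(z,h)=\{(r',v'):r'\in D(z,h),\ H(r',v')=h\}$$

an *energy surface*. It is a compact connected hypersurface on which $X\neq0$. Its normalized invariant (Liouville) measure is denoted by $m$.

Given $z_0,z_1\in\Omega$, let $h_*<\bar h$ be the least $h\ge\max_iH(z_i)$ with $D(z_0,h)=D(z_1,h)$, and put

$$I_V(z_0,z_1)=\sum_{i=0}^1\int_{H(z_i)}^{h_*}\frac{dh}{\sqrt{2(h-\beta(z_i,h))}}. \tag{2.2}$$

Our aim is to show that generically $J_V=I_V$.

**Lemma 1.** *Let $\Omega$ be a well and $\mu>0$.*

(a) *There is an $L$ such that $J_V(z,z')\le L|z-z'|$ for $z,z'\in\Omega$. The same holds for $J^\mu_V$ when $L|z-z'|<\mu$. One $L$ serves for all $V$ in a bounded subset of $\mathcal V^\alpha$ and all wells inside a given bounded set.*

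(b) *For $z_0\in\Omega$, the functions $J_V(z_0,\cdot)$ and $J_V^\mu(z_0,\cdot)$ are locally Lipschitz first integrals on $\Omega$.*

(c) *Let $F$ be a Lipschitz first integral on $\Omega$ with $|F(r,v)-F(r,v')|\le A|v-v'|$. Along a trajectory confined to a compact subset of $\Omega$, $F$ changes by at most $A\operatorname{STV}u$.*

Proof. Adding a cubic polynomial to a free arc of unit duration displaces either end state by a given vector $\zeta$ and keeps the other fixed. This requires an acceleration of at most $L|\zeta|$. By Poincaré's theorem, there are $y$ arbitrarily near $z'$ and $t>2$ with $\varphi^ty$ arbitrarily near $z'$. Correct the first and last unit arcs of this motion so that it runs from $z$ to $z'$. This proves (a).

By (a) and the connectedness of $\Omega$, the functions in (b) are finite and locally Lipschitz. They do not increase under free motion. Hence they are constant on recurrent orbits, and by continuity on all orbits.

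For (c), divide the time interval into pieces $[t,t']$ of length at most $\varepsilon$. On each piece

$$z(t')=\varphi^{t'-t}z(t)+(0,u(t')-u(t))+O(\varepsilon\operatorname{STV}_{[t,t']}u).$$

Apply $F$, sum over the pieces, and let $\varepsilon\to0$. Q.E.D.

In particular $J_V(z,z)=0$, and $J_V((r,v),(r,v'))\le|v-v'|$ for states in $\Omega$.

**3. The energy bound:** The following estimate holds in every field.

**Lemma 2.** *Let $z_0,z_1$ lie in a well $\Omega$.*

(a) *Every trajectory from $z_0$ to $z_1$ has fuel at least $I_V(z_0,z_1)$.*

(b) *If equality holds, fuel is spent only at local minima of $V$ in $D(z_0,h_*)$.*

(c) *If $h_*<h<\bar h$, every such trajectory with fuel sufficiently close to $I_V(z_0,z_1)$ remains in $\Omega\cap\{H\le h\}$.*

Proof. Fill in each impulse by a straight segment, and parametrize the resulting curve by the sum of the elapsed time and the fuel $p$ already spent. The curve is Lipschitz, and $|H'|\le|v|p'$ almost everywhere. Since it is connected, $H$ reaches the value $h_*$ on it.

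Suppose $H$ reaches a value $h\in[h_*,\bar h)$. Up to the first such moment, let $M$ be the running maximum of $H$. At almost every point where $M'>0$ we have $H=M$, $H'=M'$ and $r\in D(z_0,M)$. Therefore

$$p'\ge \frac{M'}{|v|}\ge \frac{M'}{\sqrt{2(M-\beta(z_0,M))}}. \tag{3.1}$$

Integrate, and argue in the same way backward from $z_1$. The fuel is then at least the expression (2.2) with $h$ in place of $h_*$. This gives (a) and (c).

If equality holds, then $p'=0$ almost everywhere except where $M'>0$ and (3.1), or its backward counterpart, is an equality. At such a point $V(r)=\beta(z_i,M)<M$, so $r$ is a local minimum. Q.E.D.

**4. Variational equations and crossings:** In sections 4–6 we fix a smooth potential with a well $\Omega$. The lemmas of this section hold uniformly for potentials near it in $C^8$, and for motions in a fixed compact subset of $\Omega$.

The letters $C,c$ denote positive constants independent of the large parameters $\Lambda,\Gamma,\lambda$. The symbol $\Lambda^{O(1)}$ denotes a quantity bounded by $C\Lambda^p$, where $p$ depends only on $n$ and on exponents already chosen. The exponents $c_0,c_1,\dots$ are chosen in succession, each sufficiently large. They therefore depend only on $n$.

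Differentiation shows that $D\varphi^t$ preserves the nondegenerate form

$$\omega((a,b),(a',b'))=a\cdot b'-a'\cdot b-a\cdot Ba', \tag{4.1}$$

and that $\omega(X,\cdot)=dH$. Call a pair $(z,t)$ *$\Lambda$-tame* if $0\le t\le\Lambda$ and $\|D\varphi^s(z)\|\le\Lambda$ for $0\le s\le t$. Put $\Phi(s,s')=D\varphi^s(z)[D\varphi^{s'}(z)]^{-1}$.

**Lemma 3.** *Let $(z,t)$ be $\Lambda$-tame, with $\Lambda$ large. Perturb the motion by displacing $z$, adding a vector field to $X$, and applying at most $\Lambda$ maps near the identity at given times. Let each perturbation have $C^2$ size at most $\varepsilon\le\Lambda^{-c_0}$.*

*Then, up to time $t$, the state and its derivative with respect to the initial point change by $\varepsilon\Lambda^{O(1)}$, and the second derivatives are $\Lambda^{O(1)}$. With error $\varepsilon^2\Lambda^{O(1)}$, the change of state is the sum of the perturbations, evaluated on the unperturbed orbit and transported by $\Phi$.*

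Proof. Since $\omega$ is preserved, $\|\Phi\|\le C\Lambda^2$. The deviation $e$ satisfies the variation of parameters formula, with remainder $O(|e|^2+\varepsilon|e|)$ per unit time and per jump. Hence

$$|e(s)|\le C\Lambda^3\big(\varepsilon+\sup_{s'<s}|e(s')|^2\big).$$

For large $c_0$ this implies $|e|\le2C\Lambda^3\varepsilon$, and the stated remainder follows. The same argument applies to the differentiated equations. Q.E.D.

Let $\pi$ be the projection orthogonal to $X$ at the current point. For $z$ on an energy surface $\Sigma$, let $a(z,t)$ be the norm of $\pi D\varphi^t(z)$ restricted to $T_z\Sigma$. Since $D\varphi^t$ carries $X$ to $X$, a bounded change in $t$ changes $a$ by a bounded factor.

**Lemma 4.** *If $t\le\Gamma$ and $a(z,s)\le C\Gamma$ for $0\le s\le t$, then $\|D\varphi^s(z)\|=\Gamma^{O(1)}$ for $0\le s\le t$.*

Proof. Write a tangent solution of the variational equation as $bX+\xi$ with $\xi\perp X$. Since $X$ is itself a solution, $\dot b=O(|\xi|)$. Thus $D\varphi^s$ has norm $O(\Gamma^2)$ on $T_z\Sigma$. As $m$ is invariant, the inverse of this restriction has norm $\Gamma^{O(1)}$.

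Let $\nu=\nabla H/|\nabla H|^2$. The vector $D\varphi^s\nu(z)-\nu(\varphi^sz)$ is tangent to $\Sigma$, and satisfies the variational equation with a bounded tangent forcing term. It is therefore $\Gamma^{O(1)}$ also. Q.E.D.

Call a state *admissible* if $v\ne0$ and, in case $B\neq0$, also $Bv\ne0$. Fix a compact set $K\subset\Omega$ of admissible states. Choose $\tau_0>0$ so small that, during a time $5\tau_0$:

- free arcs through $K$ stay in a compact admissible set $K'$;
- $v$ and $X$ vary by less than a tenth of their lengths on any free arc whose speed is somewhere at least half the least speed on $K'$.

Put $R(r,v)=(r,-v)$ and $\angle(z,z')=\min(|v-v'|,|v+v'|)$.

**Lemma 5.** *If $\tau_0$ is small enough, the following holds for all small $\rho>0$ and all $\theta>0$. Let $z(t)$, $z'(t')$ be free arcs of equal energy and duration at most $\tau_0$, the first of which meets $K$. Then the set of pairs $(t,t')$ with*

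$$|r(t)-r'(t')|\le\rho,\qquad \angle(z(t),z'(t'))\ge\theta$$

*has area at most $C\rho^2/\theta$, and its projection on the $t$-axis has measure at most $C\rho/\theta$.*

Proof. For each $t$ the values of $t'$ form a set of measure $O(\rho)$, so it suffices to estimate the projection. We may suppose that $\theta/\rho$ exceeds a large constant and that one such pair exists. The speeds at that pair differ by $O(\rho)$.

Fix a small $\theta_0$, and take $\tau_0$ small compared with it. If $\angle\ge\theta_0$ at the pair, then $(t,t')\mapsto r(t)-r'(t')$ is bi-Lipschitz. The projection then has measure $O(\rho)$, which suffices because $\theta$ is bounded.

Otherwise both arcs are graphs of small slope over an $s$-axis parallel to $v$. Prolong the second so that it covers the range of the first, and let $w(s)$ be the difference of the graphs. We must estimate the set where $|w|\le C\rho$ and $|w'|\ge c\theta$.

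Suppose the arcs have the same direction, or $B=0$. Their energies being equal, the graphs satisfy the same second-order equation, so $|w''|\le C(|w|+|w'|)$. If $s_0$ belongs to the set, Gronwall's inequality gives $|w'-w'(s_0)|\le\frac12|w'(s_0)|$ throughout. The set therefore lies within $C\rho/\theta$ of $s_0$.

Suppose the directions are opposite and $B\ne0$. The Coriolis terms then have opposite signs, and $w''$ is close to the nonzero vector $2Bv/|v|^2$. One component of $w$ is uniformly convex, so the set lies in two intervals of length $C\sqrt\rho$. This suffices if $\theta\le C'\sqrt\rho$. If $\theta>C'\sqrt\rho$ with $C'$ large, then on each interval that meets the set $w'$ varies by less than half its length. The preceding argument applies again. Q.E.D.

**5. Close returns:** We next show that, after a small change of potential, few tame orbits return very near their starting points.

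**Lemma 6.** *There is a $\kappa=\kappa(n)$ with the following property. Let $V$ be smooth. For every large $\Lambda$ there are a potential $V_1$ and a set $\mathcal E\subset K$ of Lebesgue measure at most $1/\Lambda$ such that $V_1-V$ has compact support and $C^8$ norm at most $1/\Lambda$, and the flow $\varphi_1$ of $V_1$ satisfies*

$$|\varphi_1^tz-z|\ge\Lambda^{-\kappa},\qquad|\varphi_1^tz-Rz|\ge\Lambda^{-\kappa} \tag{5.1}$$

*whenever $z\in K\setminus\mathcal E$, $t\ge\tau_0$, and $(z,t)$ is $\Lambda$-tame for $V_1$.*

Proof. Put $\sigma=\Lambda^{-c_1}$ and $\varepsilon=\Lambda^{-c_2}$. Let $(e_k)$ be an orthonormal basis of the Sobolev space $H_0^{n+10}$ of a ball containing all positions in $\overline\Omega$ in its interior. Put $W=\sum g_ke_k$, with independent standard normal coefficients.

The series converges almost surely in $H^{9+[n/2]}$, since the embedding in that space is Hilbert–Schmidt, and hence in $C^8$. Choose $A$ so that $\|W\|_{C^8}\le A$ with probability at least $\frac12$. We shall take $V_1=V+\varepsilon W$ with $W$ obeying this bound. Below, $\varphi$ and $X$ refer to $V$.

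*Step 1: transverse returns are rare.* Let $S$ be the identity or $R$. A *return* is a $\Lambda^2$-tame pair $(z,t)$ with $z\in K'$, $t\ge\tau_0$ and $|\varphi^tz-Sz|\le\sigma$. Call it *transverse* if

$$\|\pi(D\varphi^t(z)-S)\|\ge\Lambda^{-2}.$$

At a transverse return consider $G(z,t)=\varphi^tz-Sz$. Take its component along $X$ and a suitable component orthogonal to $X$. Their Jacobian with respect to $t$ and a suitable direction of $z$ is triangular, with diagonal entries at least $c$ and $\Lambda^{-2}$.

By lemma 3, this Jacobian has an inverse of norm $\Lambda^{O(1)}$ and is nearly constant on a ball of radius $\Lambda^{-O(1)}$. By Fubini's theorem, the part of that ball where $|G|\le C\sigma$ has measure $\sigma^2\Lambda^{O(1)}$. The transverse returns can be covered by $\Lambda^{O(1)}$ such balls with their radii halved. Each $z$ having a transverse return contributes a time interval of length $\sigma$ on which $|G|\le C\sigma$. These points $z$ therefore form a set $\mathcal E_1$ of measure $\sigma\Lambda^{O(1)}\le\Lambda^{-2}$.

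Every return with $S=R$ is transverse. Otherwise, since $\omega$ is preserved and $\omega(X,\cdot)=dH$, we would have

$$\omega(\xi,\xi')=\omega(R\xi,R\xi')+O(\Lambda^{-2})$$

for all bounded $\xi,\xi'\in\ker dH(z)$. Take a unit vector $e\perp v$, and put $\xi=(e,-(\nabla V\cdot e)v/|v|^2)$ and $\xi'=(0,e)$. By (4.1) the two values of $\omega$ differ by 2, a contradiction.

Let $\mathcal E_2$ consist of those $z\in K$ for which $\{s\in[0,\tau_0]:\varphi^sz\in\mathcal E_1\}$ has measure at least $\tau_0/8$. Its measure is at most $8\Lambda^{-2}$.

*Step 2: the first return controls the others.* Fix $z\in K\setminus(\mathcal E_1\cup\mathcal E_2)$ having a $2\Lambda$-tame return. Let $T$ be the first such return time and $t\ge T$ any other. Neither return is transverse, so both have $S$ equal to the identity.

Let $\Pi=z+X(z)^\perp$. Following $\varphi_1$ for a time near $T$ or near $t$ defines maps $f_T,f_t$ into $\Pi$, on the ball in $\Pi$ of radius $\Lambda^2\sigma$ about $z$. By lemma 3, the times of flight differ from $T$ and $t$ by $\sigma\Lambda^{O(1)}$. Each map moves $z$ by $O(\sigma)$, and its derivative is within $C\Lambda^{-2}$ of the identity on the ball. Successive displacements thus differ by a relative amount $O(\Lambda^{-2})$. For either map $f$ and $k=O(\Lambda)$, it follows that

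$$|f^kz-z-k(fz-z)|\le\tfrac12k|fz-z|. \tag{5.2}$$

By Dirichlet's theorem there are integers $1\le p\le q=O(\Lambda)$ with $|qT-pt|\le\tau_0/2$. The points $f_T^qz$ and $f_t^pz$ lie on $\Pi$ near $z$, on the same orbit, at times differing by less than $\tau_0$. They therefore coincide. Now (5.2) gives

$$|f_Tz-z|\le3|f_tz-z|. \tag{5.3}$$

*Step 3: the first return can be moved.* Adjust $T$ by $O(\sigma)$ so that $\varphi^Tz\in\Pi$, and write $\varphi^sz=(r(s),v(s))$. We claim that, for some $s\in[\tau_0/4,\tau_0/2]$, there is no $t\in(s+\tau_0,T]$ with $|r(t)-r(s)|\le\sigma^2$.

Suppose such a $t$ exists, and let $c$ be small. If $|v(t)-v(s)|<c\sigma$, then $t-s$ is a return time earlier than the first, which is impossible. If $|v(t)+v(s)|<c\sigma$, then $\varphi^sz\in\mathcal E_1$, and this excludes a set of $s$ of measure less than $\tau_0/8$. By lemma 5, the remaining case excludes a set of measure $O(\Lambda\sigma)$. The claim follows.

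Take such an $s$ and a unit vector $e\perp v(s)$. Let $\chi\ge0$ be a smooth function equal to 1 near 0 and supported in $(-1,1)$, and put

$$W_0(r)=e\cdot(r-r(s))\,\chi(|r-r(s)|/\sigma^2).$$

During $[0,T]$ the orbit passes through the support of $W_0$ just once, and on that passage $\nabla W_0=e\chi+O(\sigma^2)$. The first variation of the state at time $T$ is therefore

$$-\int_0^T\Phi(T,t)(0,\nabla W_0(r(t)))\,dt=-\Phi(T,s)\big[(0,b\sigma^2e)+O(\sigma^4)\big],\qquad b\ge c.$$

The vector $(0,e)$ is uniformly transverse to $X$, and $\Phi$ carries $X$ to $X$. Hence the projection of this variation on $X(z)^\perp$, along the flow direction, has length at least $\Lambda^{-O(1)}$.

By lemma 3, a suitable component of $f_Tz-z$ has the form

$$\text{const}+\varepsilon\ell(W)+\varepsilon^2\Lambda^{O(1)},$$

where $\ell$ is linear and $|\ell(W_0)|\ge\Lambda^{-O(1)}$. The variable $\ell(W)$ is normal, with standard deviation at least $|\ell(W_0)|/\|W_0\|_{H^{n+10}}\ge\Lambda^{-O(1)}$. So the probability that both $\|W\|_{C^8}\le A$ and $|f_Tz-z|\le\varepsilon^{3/2}$ is $\varepsilon^{1/2}\Lambda^{O(1)}$.

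By Fubini's theorem we can choose $W$, with $\|W\|_{C^8}\le A$, so that the points $z$ with $|f_Tz-z|\le\varepsilon^{3/2}$ form a set $\mathcal E_3$ of measure at most $\Lambda^{-2}$.

Put $\mathcal E=K\cap(\mathcal E_1\cup\mathcal E_2\cup\mathcal E_3)$ and $\kappa=2c_2$. If (5.1) failed, lemma 3 would make $(z,t)$ a $2\Lambda$-tame return for $V$. Step 1 excludes $S=R$. Then (5.3) gives $|f_Tz-z|\le C\varepsilon^2$, contrary to $z\notin\mathcal E_3$. This completes the proof of lemma 6.

**6. A fundamental lemma:** A *steering field* is a vector field $Y=(0,f(z))$, where $f$ is smooth, $f\cdot v=0$, and $f$ is supported in a compact set of admissible states of the well. Such a field is tangent to the energy levels of every potential. For a Lipschitz function $F$ on an energy surface,

$$\int YF\,dm=-\int F\operatorname{div}Y\,dm. \tag{6.1}$$

Put $D_Y=\max|\operatorname{div}Y|$.

**Lemma 7.** *There is an $\alpha_0=\alpha_0(n)\in(0,1)$ such that the following holds for $0\le\alpha\le\alpha_0$. Let $V\in\mathcal V^\alpha$ be smooth, $\Sigma$ an energy surface in a well, and $Y$ a steering field. Let $L,\gamma>0$, and let $e>0$ be small.*

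*Then there are $V_1\in\mathcal V^\alpha$ with $\|V_1-V\|_\alpha<e$, and an energy surface $\Sigma_1$ of $V_1$ that continues $\Sigma$ with an energy change less than $e$, having this property. For every first integral $F$ of $V_1$ on $\Sigma_1$ with Lipschitz constant $L$, there are $z,z'\in\Sigma_1$ and $V_2\in\mathcal V^\alpha$, with $\|V_2-V\|_\alpha<e$, such that*

$$F(z')-F(z)-J_{V_2}(z,z')\ge\gamma\Big[\int_{\Sigma_1}YF\,dm-(\exp(2\gamma D_Y)-1)L\max|f|\Big]-e. \tag{6.2}$$

Proof. Let $K$ be a compact admissible neighborhood of $\operatorname{supp}f\cup R(\operatorname{supp}f)$. Let $\lambda\to\infty$, and put

$$d=2n-2,\quad\Gamma=\lambda^{12n},\quad\Lambda=\Gamma^{c_3},\quad\delta=\lambda^{-c_4},\quad\rho=\lambda\delta.$$

Here $c_3$ is so large that $\Lambda$ greatly exceeds the bound of lemma 4. Then $c_4$ is so large that $\delta^{1/2}\Lambda^{O(1)}\to0$ for each power of $\Lambda$ occurring below.

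Take $V_1$ and $\mathcal E$ from lemma 6. By Fubini's theorem, $\Sigma_1$ can be chosen so that $m(\mathcal E\cap\Sigma_1)\le C/\Lambda$. From now on $X,H,\varphi$ refer to $V_1$.

*Step 1: a random chain of arcs.* Let $\psi^t$ be the flow of $X+\delta Y$. Its arcs are trajectories with thrust acceleration $\delta f$.

The fields $Z_{kl}=(\partial_lH)\partial_k-(\partial_kH)\partial_l$ on $\mathbb R^{2n}$ preserve $H$ and Lebesgue measure, and they span the tangent spaces of $\Sigma_1$. Let $\Xi_\xi$ be the time-one map of $\sum\xi_{kl}Z_{kl}$. It preserves $m$ and moves points by $O(|\xi|)$.

Fix $\tau\le\tau_0/4$ so small that $X$ varies by less than a tenth of its length on free arcs in $\Sigma_1$ of duration $4\tau$. Let $N$ be the integer part of $2\gamma/(3\tau\delta)$. If $2^\nu$ is the largest power of 2 dividing $i$, put

$$\varepsilon_i=\eta\delta\,2^{7\nu/8}.$$

Then $\sum_{i\le N}\varepsilon_i\le13\eta\delta N$ and $\max_{i\le N}\varepsilon_i=O(\delta^{1/8})$.

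Choose independently $y_1$ with law $m$, times $\tau_i$ uniform in $[\tau,2\tau]$, and vectors $\xi_i$ uniform in the ball of radius $\varepsilon_i$. For $1\le i\le N$ define

$$z_i(t)=(r_i(t),v_i(t))=\psi^t(\Xi_{\xi_i}y_i),\quad0\le t\le\tau_i,\qquad y_{i+1}=z_i(\tau_i).$$

The jumps from $y_i$ to $z_i(0)$ have total length at most a fixed multiple of $\eta$. Fix $\eta>0$ so small that together they change $F$ by less than $e/4$ and, by lemma 1(a), cost less than $e/4$ in any field near $V$.

The maps $\Xi_\xi$ preserve $m$, and the total duration is at most $2\gamma/\delta$. Hence the density of $z_i(t)$ with respect to $m$ lies between $\exp(-2\gamma D_Y)$ and $\exp(2\gamma D_Y)$. Also $XF=0$ almost everywhere, and $\delta\,\mathbb E\sum\tau_i\to\gamma$. Denoting the bracket in (6.2) by $G$, we obtain

$$\mathbb E[F(y_{N+1})-F(y_1)]\ge\gamma G-e/4-o(1). \tag{6.3}$$

*Step 2: replacing thrust by gravity.* For $i\ne j$, let $\rho\,q_{ij}$ be the area of the set of $(t,t')$ such that $|r_i(t)-r_j(t')|\le5\rho$ and one of $z_i(t),z_j(t')$ lies in $\operatorname{supp}f$. Thus $q_{ij}=q_{ji}$.

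For each arc that meets $\operatorname{supp}f$, choose a smooth function $\chi_i(t)\in[0,1]$ with $k$-th derivative $O(\rho^{-k})$, as follows. It vanishes when $r_i(t)$ is within $3\rho$ of another arc or $t$ is within $\rho$ of an end. It equals 1 when these distances exceed $4\rho$ and $2\rho$ respectively. Mollifying an indicator function gives such a $\chi_i$.

For $r$ near the arc, let $r_i(t)$ be the nearest point of the arc, and put

$$W_i(r)=-\delta\,\chi_i(t)\,f(z_i(t))\cdot(r-r_i(t))\,\chi(|r-r_i(t)|/\rho),$$

with $\chi$ as in section 5. The supports of the $W_i$ are disjoint, and each avoids all the other arcs. Moreover $|D^kW_i|\le C\delta\rho^{1-k}$ for $k\le3$. Therefore $V_2=V_1+\sum W_i$ belongs to $\mathcal V^\alpha$, and

$$\|V_2-V_1\|_\alpha\le C\delta\rho^{-1-\alpha}\le C\lambda^{\alpha c_4-1}.$$

This tends to zero if $\alpha\le\alpha_0=1/(2c_4)$.

Since $f\perp v$, we have $\nabla W_i=-\delta\chi_if$ on the $i$-th arc. In the field $V_2$ that arc needs only the thrust acceleration $\delta(1-\chi_i)f$. If $r_i(t)$ is within $4\rho$ of the $j$-th arc, that arc stays within $5\rho$ of $r_i(t)$ for a time at least $c\rho$. Consequently

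$$J_{V_2}(y_1,y_{N+1})\le e/4+C\delta\sum_i\Big(\rho+\sum_{j\ne i}q_{ij}\Big). \tag{6.4}$$

It remains to prove that

$$\max_i\sum_{j\ne i}\mathbb E\,q_{ij}\to0. \tag{6.5}$$

Indeed, (6.3)–(6.5) give (6.2) in expectation, with $z=y_1$ and $z'=y_{N+1}$, and hence for some realization.

*Step 3: arcs far apart in the chain.* Let $j\ge i+2$, and condition on the chain up to the end of the $i$-th arc. Suppose that, on an event $\mathcal A$ determined before $\tau_j$ is drawn, $z_j(0)$ has conditional density at most $M$.

The pairs $(t,t')$ with $\angle\ge\theta$ contribute at most $C\rho/\theta$ to $q_{ij}$. This follows from lemma 5, since each arc is within $O(\delta)$ of a free arc on $\Sigma_1$. For a pair with $\angle<\theta$, the point $z_j(t')$ lies in a set, determined by $z_i(t)$, of $m$-measure at most $C\rho^n\theta^{n-1}$. Taking $\theta^n=\rho^{2-n}/M$, we find

$$\mathbb E[q_{ij};\mathcal A]\le C\big(\rho/\theta+M\rho^{n-1}\theta^{n-1}\big)\le C(M\rho^d)^{1/n}. \tag{6.6}$$

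A jump of parameter $\varepsilon$ spreads a point over a set of diameter $O(\varepsilon)$, with density $O(\varepsilon^{-d-1})$. Together with a random time of flight just before or just after it, it produces a density $O(\varepsilon^{-d})$. All later steps together increase a density bound by at most the factor $\exp(2\gamma D_Y)$. So (6.6) holds on the whole probability space with

$$M=C\varepsilon_k^{-d},\qquad\text{for any }k\text{ with }i<k\le j. \tag{6.7}$$

Some such $k$ has $\varepsilon_k\ge c\delta(j-i)^{7/8}$. Since $n\ge3$, we have $d/n\ge4/3$. It follows that

$$\sum_{j:\,|j-i|>\lambda^9}\mathbb E\,q_{ij}\le C\sum_{k>\lambda^9}(\lambda k^{-7/8})^{4/3}\le C\lambda^{-1/6}. \tag{6.8}$$

*Step 4: arcs near each other in the chain.* Consecutive arcs can contribute only near their adjacent ends, so $q_{i,i+1}\le C(\rho+\varepsilon_{i+1})\to0$. We shall show that

$$\mathbb E\,q_{ij}\le C\lambda^{-10}\qquad\text{for }2\le j-i\le\lambda^9. \tag{6.9}$$

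With (6.8), this proves (6.5).

The bound $M=C\Gamma^{-1}\delta^{-d}$ in (6.6) gives $C\lambda^{-10}$. By (6.7) we may therefore assume that $\varepsilon_k\le\Gamma\delta$ for $i<k\le j$.

Condition as in step 3, and put $w=y_{i+1}$. Let $t_*$ be the first time at which $a(w,t_*)=\Gamma$, or $\infty$ if there is none. Put $s_k=\tau_{i+1}+\dots+\tau_{k-1}$. Let $\mathcal A$ be the event that $s_k\ge t_*$ for some $k<j$.

On $\mathcal A$, let $k$ be the first such index. Condition further on its value, on $\tau_{i+1},\dots,\tau_{k-1}$, and on $\xi_{i+2},\dots,\xi_k$. By lemmas 3 and 4, $z_k(0)$ lies within $\delta\Lambda^{O(1)}$ of $\varphi^{s_k}w$, and

$$z_k(0)=\text{const}+D\varphi^{s_k}(w)\sum_{p,q}(\xi_{i+1})_{pq}Z_{pq}(w)+o(\delta).$$

Let $\pi$ be orthogonal to $X(\varphi^{s_k}w)$. After composition with $\pi$, the linear map of $\xi_{i+1}$ appearing here has norm at least $c\Gamma$.

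Within distance $\delta\Lambda^{O(1)}$ of $\varphi^{s_k}w$, any $\psi$-arc of duration $2\tau$ is parallel to $X(\varphi^{s_k}w)$ up to an error $o(\delta)$. The probability that $z_k(0)$ lies within $C\varepsilon_{k+1}$ of a given such arc is therefore at most $C\varepsilon_{k+1}/(\Gamma\varepsilon_{i+1})$. For $z_{k+1}(0)$ to equal a given point, $z_k(0)$ must lie that close to the arc ending at the point. Averaging also over $\tau_k$ and $\xi_{k+1}$, we see that the density of $z_{k+1}(0)$ is at most

$$C\varepsilon_{k+1}^{-d}\cdot\frac{\varepsilon_{k+1}}{\Gamma\varepsilon_{i+1}}\le C\Gamma^{-1}\delta^{-d}.$$

The same bound holds for $z_j(0)$. Removing the additional conditioning and applying (6.6), we get $\mathbb E[q_{ij};\mathcal A]\le C\lambda^{-10}$.

Off $\mathcal A$, the $j$-th arc ends before time $t_*+4\tau$, measured from $w$. Let $T\ge\tau$ be the time elapsed between $z_i(t)$ and $z_j(t')$. By lemmas 3 and 4, the pair $(z_i(t),T)$ is $\Lambda$-tame, and

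$$|z_j(t')-\varphi^Tz_i(t)|\le\delta\Lambda^{O(1)}.$$

Take $\theta=\Lambda^{-\kappa}/2$. If $(t,t')$ contributes to $q_{ij}$ and has $\angle<\theta$, then $z_i(t)\in K$. Also $T\ge\tau_0$, since otherwise the positions would differ by at least $c\tau$. One of the inequalities (5.1) then fails, so $z_i(t)\in\mathcal E$. For each $t$, the contributing values of $t'$ have measure $O(\rho)$. Using lemma 5 for the pairs with $\angle\ge\theta$, and taking the unconditional expectation, we obtain

$$\mathbb E[q_{ij};\text{not }\mathcal A]\le C\rho\Lambda^\kappa+Cm(\mathcal E\cap\Sigma_1)\le C/\Lambda.$$

This proves (6.9), and completes the proof of lemma 7.

**7. The minimum fuel in a generic field:** For a fixed curve the fuel depends continuously on $V$. Hence $V\mapsto J_V(z,z')$ is finite and upper semicontinuous on $\mathcal V^\alpha$, and its points of continuity form a residual set. Also, by Sard's theorem, the potentials with no degenerate critical point in a given closed ball form an open dense set.

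Let $\mathcal G$ consist of the potentials that have only nondegenerate critical points and at which $V\mapsto J_V(z,z')$ is continuous for all $z,z'$ with rational coordinates. Then $\mathcal G$ is residual in $\mathcal V^\alpha$.

**Theorem 1.** *Let $n\ge3$ and $0\le\alpha\le\alpha_0(n)$. For every $V$ in the residual set $\mathcal G\subset\mathcal V^\alpha$, and every two states $z_0,z_1$ in a common well of $V$,*

$$J_V(z_0,z_1)=\sum_{i=0}^1\int_{H(z_i)}^{h_*}\frac{dh}{\sqrt{2(h-\beta(z_i,h))}}.$$

Proof. We first show that $J_V$ vanishes between any two points of an energy surface $\Sigma$ in a well $\Omega$. Suppose instead that $F=J_V(y,\cdot)$ is not constant on $\Sigma$, for some $y\in\Sigma$.

There is then a steering field $Y$, supported as near $\Sigma$ as we wish, with $g=\int_\Sigma YF\,dm>0$. Otherwise, since almost every point of $\Sigma$ is admissible, the derivatives of $F$ along the spheres $r=\text{const}$ would vanish almost everywhere. So $F$ would depend on $r$ alone. Being invariant, it would have derivative zero in every direction at every interior position, and would be constant.

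Let $Q$ be a small compact connected neighborhood of $\Sigma$, and take $Y$ supported in $Q$. Every $V'$ near $V$ has a well that contains a fixed neighborhood of $Q$ and lies in $\Omega$. By lemma 1, the functions $J_{V'}$ have a common Lipschitz constant $L$ there in each argument. Since $V\in\mathcal G$, it follows that

$$J_{V'}\to J_V\quad\text{uniformly on }Q\times Q\text{ as }V'\to V. \tag{7.1}$$

Fix $\gamma>0$ with $(\exp(2\gamma D_Y)-1)L\max|f|\le g/4$. Apply lemma 7 to a smooth potential close to $V$, with $e\le\gamma g/4$ small, and to the first integral $F_1=J_{V_1}(y,\cdot)$. By (6.1) and (7.1), we have $\int_{\Sigma_1}YF_1\,dm\ge3g/4$ once the approximation is close enough. We obtain $V_1,V_2$ arbitrarily near $V$, and $z,z'\in Q$, with

$$J_{V_1}(z,z')-J_{V_2}(z,z')\ge F_1(z')-F_1(z)-J_{V_2}(z,z')\ge\gamma g/4.$$

This contradicts (7.1).

Now $V$ has finitely many critical values in the well. For $i=0,1$, choose noncritical values $h_0<\dots<h_k$, with $h_0$ slightly above $H(z_i)$ and with a common $h_k$ slightly above $h_*$.

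A small impulse takes $z_i$ to $\Sigma(z_i,h_0)$. On $\Sigma(z_i,h_j)$ we can move, at arbitrarily small cost, to a position where $V=\beta(z_i,h_j)$. An impulse along the velocity there reaches $\Sigma(z_i,h_{j+1})$ at the cost

$$\int_{h_j}^{h_{j+1}}\frac{dh}{\sqrt{2(h-\beta(z_i,h_j))}}.$$

Each of these transfers can be made in the opposite direction at the same cost, and $\Sigma(z_0,h_k)=\Sigma(z_1,h_k)$.

Refine the partitions, letting $h_0\downarrow H(z_i)$ and $h_k\downarrow h_*$. The function $\beta(z_i,\cdot)$ is monotone, and the integrands are bounded by $[2(h-H(z_i))]^{-1/2}$. Dominated convergence gives $J_V\le I_V$. Lemma 2 gives the opposite inequality. This completes the proof of theorem 1.

**Theorem 2.** *Let $n\ge3$, $0\le\alpha\le\alpha_0(n)$ and $V\in\mathcal G$. Every locally Lipschitz first integral on a well of $V$ is constant on each connected component of each level of $H$ in that well.*

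Proof. If $z_0,z_1$ lie in one such component, then $h_*=H(z_0)$, so $J_V(z_0,z_1)=0$. By lemma 2(c), the trajectories of small fuel joining them lie in a fixed compact subset of a smaller well, on which the integral is Lipschitz. Now apply lemma 1(c). Q.E.D.

**8. Examples:** Suppose first that the only critical point in the well is a minimum, of value $\beta$. Then $h_*=\max_iH(z_i)$, and (2.2) reduces to the formula given in the introduction.

Consider next a smooth central field with $B=0$, and two bound circular orbits of equal radius in different planes. Within a well, the change of angular momentum is at most a constant times the fuel. The plane change therefore has positive cost, although $I_V=0$. By theorem 1 and the formula just mentioned, if the well has only one critical point and it is nondegenerate, there are arbitrarily close potentials for which the same transfer costs as little as we please. So the hypothesis of genericity cannot be dropped, and the cost of a plane change is unstable.

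Finally, let two smooth bodies be at rest in a rotating frame. Suppose the only critical points in a well are two minima, of values $\beta_0,\beta_1$, and a pass of value $h_*$ between them. For states on opposite sides of the pass with energies below $h_*$, theorem 1 gives, for $V\in\mathcal G$,

$$J_V=\sum_{i=0}^1\Big[\sqrt{2(h_*-\beta_i)}-\sqrt{2(H(z_i)-\beta_i)}\Big].$$

This has the form of the estimate in [4], with the bottoms of the two basins in place of the parking orbits.

Positivity of the mass density on a compact set is an open condition in $\mathcal V^\alpha$. The theorems therefore also hold generically among fields satisfying that condition.

**9. Existence and the bounded thrust problem:** For a fixed terminal time, a minimum-fuel trajectory exists, and the bounded thrust minimum tends to its fuel as the bound tends to infinity [1, theorems 3 and 6]. For a free terminal time in a generic field, the first conclusion fails and the second holds without passing to a limit.

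**Theorem 3.** *Let $n\ge3$, $0\le\alpha\le\alpha_0(n)$ and $V\in\mathcal G$, and let $\Omega$ be a well of $V$.*

(a) *For almost every $z_0\in\Omega$, the infimum $J_V(z_0,z_1)$ is attained for no $z_1\in\Omega$ outside the forward free orbit of $z_0$.*

(b) *For all $z_0,z_1\in\Omega$ and every $\mu>0$, we have $J^\mu_V(z_0,z_1)=I_V(z_0,z_1)$.*

Proof. By theorem 1 and lemma 2(b), an optimal trajectory spends fuel only at the finitely many local minima of $V$ in the well. If it spends any, the free orbit of $z_0$ must pass through one of these positions. Such states $z_0$ lie in finitely many $C^1$ images of open subsets of $\mathbb R^{n+1}$. Since $n+1<2n$, they form a null set. This proves (a).

For (b), let $F=J_V^\mu(z_0,\cdot)$, which is a locally Lipschitz first integral by lemma 1. Given $(r,v)\in\Omega$ and a small vector $w\neq0$, put $\varepsilon=|w|/\mu$. Start from $\varphi^{-\varepsilon}(r,v)$ and apply the acceleration $w/\varepsilon$ for a time $\varepsilon$. The final state is within $O(\varepsilon|w|)$ of $(r,v+w)$. Hence

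$$F(r,v+w)\le F(r,v)+|w|+O(|w|^2).$$

For fixed $r$ the velocities in $\Omega$ form a ball, so $F$ has Lipschitz constant 1 in $v$.

By theorem 1 and lemma 2(c), nearly optimal trajectories from $z_0$ to $z_1$ stay in a compact subset of a smaller well. Applying lemma 1(c) to them gives

$$J_V^\mu(z_0,z_1)=F(z_1)-F(z_0)\le J_V(z_0,z_1).$$

The opposite inequality is immediate, and theorem 1 completes the proof.
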